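\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ein}{\mathcal E^{\mathrm{in}}_\eps}
\newcommand{\Eco}{\mathcal E^{\mathrm{co}}_\eps}
\newcommand{\nn}{\mathbf n}
\newcommand{\tg}{\mathbf t}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp uniform rates for mini-batch descent in semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mini-batch descent replaces the gradient flow of an average of convex potentials by the flow of one of them, drawn afresh after each waiting time $\eps$. We determine its error when the initial datum or a control may be chosen after the batches are drawn, as happens in optimal control. We work on a finite time interval in a Hilbert space, with a fixed finite number of potentials. Each is the sum of a common convex lower semicontinuous function and a Lipschitz convex function. For prescribed data the root mean square error is $O(\eps^{1/2})$. We prove that it is $O(\eps^{2/5})$ uniformly over initial data at which the common part has bounded slope, and $O(\eps^{1/3}(\log\frac1\eps)^{-1/6})$ uniformly over these data and an $L^2$-ball of controls. Both uniform rates are attained, logarithm included, by fixed pairs of potentials on $\ell^2$. Over a ball of initial data in $\R^d$, $d\ge4$, the worst-case rate is $\min\{(d\eps\log\frac1\eps)^{1/2},\eps^{2/5}\}$. As an application, for Lipschitz state costs and $L^2$-bounded controls, randomized optimal values converge at the rate $\eps^{1/3}(\log\frac1\eps)^{-1/6}$, and in general no faster.
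\end{abstract}
\maketitle

\section{Introduction}

Random sampling is a standard way to reduce the cost of a dynamics whose generator is a long sum. It underlies stochastic gradient descent, the random batch method for particle systems \cite{JLL}, and randomized operator splitting \cite{ES}. Dom\'inguez Corella and Hern\'andez \cite{DH} studied it for \emph{semiflows}, that is, gradient flows of nonsmooth convex potentials on a Hilbert space. Their \emph{mini-batch descent flow} follows one randomly chosen batch potential for a time $\eps$ and then draws another. Under Lipschitz and variance assumptions, they showed that the root mean square distance to the full flow is $O(\eps^{1/2})$ \cite[Theorem 2.4]{DH}.

\smallbreak
That estimate concerns one trajectory, whose data are fixed before the batches are drawn. A reduced model is often used differently: the batches are drawn once, and the resulting system is then searched for a good initial state or a good control. The outcome of the search depends on the whole sequence of batches, so the independence behind the estimate is lost. For linear dynamics with quadratic cost, Veldman and Zuazua \cite{VZ} proved that the optimal controls still converge at the rate $\eps^{1/2}$. It is suggested in \cite{DH} that their analysis might be carried over to semiflows. This raises the question studied here: how well does a \emph{single} sequence of batches approximate \emph{all} trajectories?

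\smallbreak
We answer it for finitely many batch potentials that differ from a common convex potential by Lipschitz convex functions. On a finite time interval, and under the bounds on the data given in Section \ref{sec:main}, the worst-case root mean square errors are as follows.
\[
\begin{array}{l|c}
\text{data fixed in advance} & \eps^{1/2}\\[2pt]
\text{supremum over initial data} & \eps^{2/5}\\[2pt]
\text{supremum over initial data and controls} & \eps^{1/3}\,(\log\frac1\eps)^{-1/6}
\end{array}
\]
The last two lines are the subject of this paper. The upper bounds do not depend on the dimension, use no compactness, and follow from estimates valid for every sequence of batches. The lower bounds hold for two potentials whose difference is linear. In particular, mini-batch descent is a convergent method for computing optimal values of controlled semiflows, but the rate of the linear-quadratic theory fails.

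\smallbreak
Both rates have the same heuristic explanation. The squared error is bounded by integrals $\int h\,dW$, where $W$ is a random walk of size $\eps^{1/2}$ and $h$ is the difference of a batch potential along the two trajectories. If $h$ has size $\delta$ and total variation $b$, and is chosen with knowledge of $W$, the integral can reach $(\eps b\delta)^{1/2}$. This leads to $\delta^3\approx\eps b$. One must therefore find how fast the vector joining two trajectories at distance $\delta$ can turn without shrinking. Convexity limits this speed to $b\approx\delta^{1/2}$ without a control, and to $b\approx(\log\frac1\delta)^{-1/2}$ with one.

\smallbreak
We now comment on earlier work. Deterministic product formulas for convex potentials go back to Kato and Masuda \cite{KM}. Randomized schemes are studied in \cite{ES,DH,H,P} for prescribed data. For random products of unitary matrices, the gap between a fixed input and the worst input was analyzed in \cite{CHKT}, where it takes the form of a dimensional factor. Integration by parts, as in Tanaka's estimate for reflected paths \cite{T}, gives the uniform rate $\eps^{1/4}$ in our setting. We are not aware of an earlier sharp uniform rate for nonsmooth semiflows.

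\smallbreak
Several tools below are borrowed. Our bounds on $\int h\,dW$ combine dyadic summation in the manner of Young \cite{Y} with the truncated variation approach of {\L}ochowski \cite{L}. The half derivative of the velocity in Lemma \ref{lem:free} is a regularity property of the kind found by Savar\'e \cite{S}. That a convex gradient flow can rotate a vector with little loss is the idea of Baillon's example \cite{Ba}. Storing many alternatives in separated directions of a maximum is a device used by Feldman \cite{F}.

\smallbreak
Section \ref{sec:main} describes the setting and states the main results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:app} treats optimal control, reshuffling, and two model problems.

\section{Formulation of the problem and main results}\label{sec:main}

Let $\HH$ be a separable real Hilbert space and let $T,L,R>0$. Let $\Phi_0:\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\Psi_1,\dots,\Psi_m:\HH\to\R$ be convex and $L$-Lipschitz. Given positive numbers $\pi_1,\dots,\pi_m$ with sum one, the batch potentials and the full potential are
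\begin{equation}\label{eq:pot}
\Phi_j:=\Phi_0+\Psi_j\quad(1\le j\le m),\qquad \Phi:=\sum_{j=1}^m\pi_j\Phi_j .
\end{equation}
Let $\eps\in(0,1/2]$, $t_k:=k\eps$ and $\ell_\eps:=\log(1/\eps)$. Let $j_1,j_2,\dots$ be independent with $\mathbb P(j_k=j)=\pi_j$, and put $j(t):=j_k$ on $[t_{k-1},t_k)$. For $u_0\in\dom\Phi_0$ and a control $f\in L^2(0,T;\HH)$, we compare the solutions of
\begin{align}
\dot u&\in-\partial\Phi(u)+f, & u(0)&=u_0,\label{eq:u}\\
\dot v_\eps&\in-\partial\Phi_{j(t)}(v_\eps)+f, & v_\eps(0)&=u_0.\label{eq:v}
\end{align}

We use the following facts from \cite[Chapter III]{Br}, where $\varphi$ is proper, convex and lower semicontinuous. For $u_0\in\dom\varphi$, the inclusion $\dot u\in-\partial\varphi(u)+f$ has a unique solution in $H^1(0,T;\HH)$. The function $\varphi\circ u$ is absolutely continuous, with derivative $\langle f-\dot u,\dot u\rangle$. The distance between two solutions is at most their initial distance plus the $L^1$ distance between the controls. If $f=0$, then $u$ has right derivative $-\partial\varphi(u(t))^\circ$ for $t>0$, and also for $t=0$ if $u_0\in\dom\partial\varphi$. Here ${}^\circ$ denotes the element of least norm, and this norm is nonincreasing in $t$. In particular, \eqref{eq:v} is solved one interval at a time.

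Our initial data are taken from
\[
\mathcal A_R:=\{u_0\in\dom\partial\Phi_0:\ \|\partial\Phi_0(u_0)^\circ\|\le R\}.
\]
If $\Phi_0$ is the indicator of a closed convex set, $\mathcal A_R$ is that whole set. Define
\[
e_\eps(u_0,f):=\max_{0\le t\le T}\|v_\eps(t)-u(t)\|,\qquad
\Ein:=\sup_{u_0\in\mathcal A_R}e_\eps(u_0,0),\qquad
\Eco:=\sup_{\substack{u_0\in\mathcal A_R\\ \|f\|_{L^2}\le R}}e_\eps(u_0,f).
\]
These are functions of finitely many $j_k$, hence random variables. The letter $C$ denotes constants that depend only on $T,L,R$ and $(\pi_1,\dots,\pi_m)$.

\subsection{Uniform convergence}

\begin{theorem}\label{thm:in}
We have $\E(\Ein)^2\le C\eps^{4/5}$. If $\dim\HH=d<\infty$, then
\[
\E\sup_{u_0\in\mathcal A_R,\ \|u_0\|\le R}e_\eps(u_0,0)^2\le C\min\{d\eps\ell_\eps,\ \eps^{4/5}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:co}
We have $\E(\Eco)^2\le C\eps^{2/3}\ell_\eps^{-1/3}$.
\end{theorem}

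The dimension-free bounds come from a deterministic estimate. The \emph{discrepancies} of a sequence of batches are
\[
W_j(t):=\int_0^t\big(\mathbf 1_{\{j(s)=j\}}-\pi_j\big)\,ds,\qquad t\in[0,T],
\]
extended to $\R$ as constants on both sides. Put
\[
\Omega:=\max_j\sup_{s\ne t}\frac{|W_j(t)-W_j(s)|}{|t-s|^{1/2}} .
\]
Let $N(\eta)$ be the least number of intervals in a partition of $[0,T]$ such that every $W_j$ oscillates by at most $\eta$ on each interval.

\begin{theorem}\label{thm:path}
For every sequence of batches and every $\eta\in(0,1/2]$,
\begin{align}
\Ein&\le C\Big(\eta^{2/3}+\eta N(\eta)+\Omega\log\frac1\eta\Big),\label{eq:pathin}\\
(\Eco)^2&\le C\Big(\frac{\eta}{\sqrt{\log(1/\eta)}}+\eta^2N(\eta)^2+\Omega\,\eta^{1/3}\Big).\label{eq:pathco}
\end{align}
\end{theorem}

Theorem \ref{thm:path} is proved in Sections \ref{sec:free} and \ref{sec:forced}. Theorems \ref{thm:in} and \ref{thm:co} are deduced in Section \ref{sec:random}.

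\subsection{Sharpness}

All our examples have the form
\begin{equation}\label{eq:model}
\HH=\mathcal X\times\R^2\ni(x,y),\quad T=1,\quad \Phi_0=0,\quad \pi_1=\pi_2=\tfrac12,\quad
\Psi_1=\phi+y_1,\quad\Psi_2=\phi-y_1,
\end{equation}
where $\mathcal X$ is a Hilbert space and $\phi$ is convex, $3$-Lipschitz and even in $y$. The function $\phi$ never depends on the batches.

\begin{theorem}\label{thm:lowin}
There is an absolute constant $c>0$ with the following properties, where $f=0$.
\begin{itemize}
\item[(i)] For $\mathcal X=\ell^2$ there is a function $\phi$, independent of $\eps$, such that with probability tending to one as $\eps\to0$, some unit vector $u_0$ gives $\|v_\eps(1)-u(1)\|\ge c\eps^{2/5}$.
\item[(ii)] For $\dim\HH=d\ge4$ there is a function $\phi$, depending on $d$ and $\eps$, such that with probability tending to one uniformly in $d$, some unit vector $u_0$ gives
\[
\|v_\eps(1)-u(1)\|\ge c\min\{(d\eps\ell_\eps)^{1/2},\ \eps^{2/5}\}.
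\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lowco}
In the following statements the controls take values in $\mathcal X\times\{0\}$.
\begin{itemize}
\item[(i)] For $\mathcal X=\ell^2$ and $u_0=0$ there are $\phi$ and $c>0$, independent of $\eps$, such that with probability tending to one, some control with $\|f\|_{L^2}\le30$ gives
\[
\|v_\eps(1)-u(1)\|\ge c\,\eps^{1/3}\ell_\eps^{-1/6}.
\]
\item[(ii)] Let $K\ge1$ and $\dim\HH=2K+2$. There are $c_K>0$, and deterministic $\phi$ and $u_0$ depending on $\eps$, such that with probability tending to one, some control with $\|f\|_{L^\infty}\le2$ gives
\[
\|v_\eps(1)-u(1)\|\ge c_K\,\eps^{\frac{2K+1}{6K+2}}.
\]
\end{itemize}
\end{theorem}

These theorems are proved in Sections \ref{sec:lowin} and \ref{sec:lowco}. Replacing $\Psi_j,u_0,f$ by $\lambda^2\Psi_j(\cdot/\lambda),\lambda u_0,\lambda f$ multiplies both flows by $\lambda>0$. Thus Theorems \ref{thm:in} and \ref{thm:co} are sharp for all $L,R>0$. In a fixed dimension, uniformity over bounded initial data costs at most a logarithm. Uniformity over controls costs a power: the error can be $\eps^{3/8}$ in $\R^4$. We do not determine the exact exponent for controls in a fixed dimension.

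\section{Pathwise estimates and uniform convergence}\label{sec:upper}

For a function $g$ on $\R$, write
\[
\Delta_\rho g(t):=g(t+\rho)-g(t),\qquad \Delta^2_\rho g(t):=g(t+\rho)-2g(t)+g(t-\rho).
\]
The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\R$, while $\|\cdot\|_1$ is the $L^1$ norm over $(-\infty,T+2)$.

\subsection{Integrals against the discrepancy}

\begin{lemma}\label{lem:noise}
Let $g:\R\to\R$ be continuous, $\tau\in(0,1]$, $\sigma_k:=2^{-k}\tau$, and $g_\tau(t):=\frac1{2\tau}\int_{t-\tau}^{t+\tau}g$. For all $j$, $t\in[0,T]$ and $\eta>0$,
\begin{align}
\Big|\int_0^tg_\tau\dot W_j\Big|&\le\Omega\,\tau^{-1/2}\|g\|_1,\label{eq:n1}\\
\Big|\int_0^t(g-g_\tau)\dot W_j\Big|&\le\Omega\sum_{k\ge1}\sigma_k^{-1/2}\|\Delta^2_{\sigma_k}g\|_1,\label{eq:n2}\\
\Big|\int_0^tg_\tau\dot W_j\Big|&\le\frac\eta\tau\|\Delta_\tau g\|_1+\eta N(\eta)\|g\|_\infty.\label{eq:n3}
\end{align}
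\end{lemma}

\begin{proof}
The integral of $\dot W_j$ over $[0,t]\cap[s-\tau,s+\tau]$ is at most $\Omega\sqrt{2\tau}$ in absolute value, so Fubini's theorem gives \eqref{eq:n1}. Since $g_{2\sigma}-g_\sigma=\frac12(\Delta^2_\sigma g)_\sigma$, summing \eqref{eq:n1} over $\sigma=\sigma_k$ gives \eqref{eq:n2}. For \eqref{eq:n3}, intersect $[0,t]$ with the partition that defines $N(\eta)$. On each resulting interval $[a,b]$,
\[
\int_a^bg_\tau\dot W_j=g_\tau(b)\big(W_j(b)-W_j(a)\big)-\int_a^b\dot g_\tau\,\big(W_j-W_j(a)\big).
\]
Sum over the intervals and use $\int_0^T|\dot g_\tau|\le\tau^{-1}\|\Delta_\tau g\|_1$.
\end{proof}

\subsection{The difference of the two flows}

Fix a sequence of batches, $u_0\in\mathcal A_R$, and $f$ with $\|f\|_{L^2}\le R$. Write $v=v_\eps$ and $w=v-u$. We extend both flows to $\R$, using the full potential $\Phi$ for both outside $[0,T]$. With $T_1:=T+1$, set
\[
f:=\xi_-:=\partial\Phi(u_0)^\circ\ \text{ on }(-\infty,0),\qquad f:=0\ \text{ on }(T,T_1),\qquad f:=\xi_+:=\partial\Phi(u(T_1))^\circ\ \text{ on }(T_1,\infty),
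\]
and $u=v=u_0$ for $t\le0$. Then $u$ is constant after $T_1$. Almost everywhere on $\R$,
\begin{equation}\label{eq:incl}
\xi:=f-\dot u\in\partial\Phi(u),\qquad f-\dot v\in\partial\Big(\Phi+\sum_j\dot W_j\Psi_j\Big)(v).
\end{equation}

\begin{lemma}\label{lem:energy}
We have $\|\dot u\|_2+\|\dot v\|_2+\|\xi_-\|+\|\xi_+\|\le C$.
\end{lemma}

\begin{proof}
Put $\widetilde\Phi_0(x):=\Phi_0(x)-\Phi_0(u_0)-\langle\partial\Phi_0(u_0)^\circ,x-u_0\rangle\ge0$. On $(0,T_1)$ the chain rule and the Lipschitz bounds give
\[
\frac d{dt}\widetilde\Phi_0(v)\le(\|f\|+L+R)\|\dot v\|-\|\dot v\|^2 .
\]
Hence $\widetilde\Phi_0(v(T_1))+\int_0^{T_1}\|\dot v\|^2\le C$, and the same holds for $u$. Also $\|\xi_-\|\le R+L$ and $\|\xi_+\|^2\le\int_T^{T_1}\|\dot u\|^2$. After $T_1$, $v$ is the gradient flow of $\Phi-\langle\xi_+,\cdot\rangle$, which is minimized at $u(T_1)$. Therefore
\[
\int_{T_1}^\infty\|\dot v\|^2\le\widetilde\Phi_0(v(T_1))+(R+L+\|\xi_+\|)\|w(T_1)\|\le C.\qedhere
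\]
\end{proof}

Let $\psi_j:=\Psi_j(u)$ and $h_j:=\Psi_j(v)-\Psi_j(u)$. By Lemma \ref{lem:energy}, these functions have total variation at most $C$ on $(-\infty,T+3]$. The quantity to be estimated is
\[
M:=\sup_{0\le t\le T,\ 0\le\rho\le1}\ \sum_j\Big|\int_0^th_j(s-\rho)\dot W_j(s)\,ds\Big|<\infty .
\]
For $\rho\in(0,1]$, define
\[
Q(\rho):=\|\Delta_\rho w\|_2^2,\qquad G(\rho):=\max_j\|\Delta_\rho h_j\|_1,\qquad P(\rho):=\sum_j\Big|\int_0^T\Delta_\rho^2\psi_j\,\dot W_j\Big|,
\]
\[
A(\rho):=\int_\R\langle\Delta_\rho\xi,\Delta_\rho u\rangle,\qquad
B(\rho):=\int_\R\langle\Delta_\rho\xi,\Delta_\rho w\rangle,\qquad
\widetilde B(\rho):=\int_\R\langle\dot w,\Delta^2_\rho u\rangle .
\]
The last three integrands have compact support, and $A\ge0$ by monotonicity. Put $F:=A+|B|+|\widetilde B|$.

The main point of the next proposition is \eqref{eq:Q}, which bounds the speed of $w$. It is obtained by testing the equation for $v$ with a past value of $v$ and a future value of $u$.

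\begin{proposition}\label{prop:key}
Let $\tau\in(0,1]$, $\sigma_k=2^{-k}\tau$ and $\eta>0$. Then $\|w\|_\infty^2\le2M$, and
\begin{align}
Q(\tau)&\le C\int_0^\tau\big(F(\rho)+P(\rho)+M\big)\,d\rho,\label{eq:Q}\\
G(\tau)&\le C\min\big\{\tau,\ Q(\tau)^{1/2}+F(\tau)+M\big\},\label{eq:G}\\
\|\Delta^2_\tau\psi_j\|_1&\le C\min\big\{\tau,\ \|\Delta^2_\tau u\|_1+A(\tau)\big\},\label{eq:psi}\\
P(\tau)&\le4\Omega\sum_j\sum_{k\ge0}\sigma_k^{-1/2}\|\Delta^2_{\sigma_k}\psi_j\|_1,\label{eq:P}\\
M&\le C\Big(\Omega\sum_{k\ge1}\sigma_k^{-1/2}G(\sigma_k)+\frac\eta\tau G(\tau)+\eta N(\eta)M^{1/2}\Big).\label{eq:M}
\end{align}
\end{proposition}

\begin{proof}
For almost every $t$, define
\[
\Gamma_t(x):=\Phi(x)-\Phi(u(t))-\langle\xi(t),x-u(t)\rangle\ge0,\qquad D(t):=\Gamma_t(v(t)).
\]
Since $f-\dot v=\xi-\dot w$, the second inclusion in \eqref{eq:incl} says that for almost every $t$ and all $x\in\dom\Phi$,
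\begin{equation}\label{eq:evi}
\langle\dot w(t),v(t)-x\rangle+D(t)\le\Gamma_t(x)+\sum_j\dot W_j(t)\big(\Psi_j(x)-\Psi_j(v(t))\big).
\end{equation}
Taking $x=u(t)$ and integrating gives
\begin{equation}\label{eq:basic}
\frac12\|w(t)\|^2+\int_0^tD\le-\sum_j\int_0^th_j\dot W_j,\qquad t\ge0.
\end{equation}
Thus $\|w\|_\infty^2\le2M$ and $\int_\R D\le M$.

Expanding the definitions, we find
\begin{align*}
\Gamma_t(u(s))+\Gamma_s(u(t))&=\langle\xi(t)-\xi(s),u(t)-u(s)\rangle,\\
\Gamma_t(v(s))+\Gamma_s(v(t))&=\langle\xi(t)-\xi(s),v(t)-v(s)\rangle+D(s)+D(t).
\end{align*}
The terms on the left are nonnegative. Hence, for either sign,
\begin{equation}\label{eq:four}
\int_\R\Gamma_t(u(t\pm\rho))\,dt\le A(\rho),\qquad
\int_\R\Gamma_t(v(t\pm\rho))\,dt\le A(\rho)+B(\rho)+2\int_\R D .
\end{equation}

Now add \eqref{eq:evi} for $x=v(t-\rho)$ and for $x=u(t+\rho)$. The result is
\begin{multline*}
\langle\dot w(t),w(t)\rangle+\langle\dot w(t),w(t)-w(t-\rho)\rangle+2D(t)
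\le\langle\dot w(t),\Delta^2_\rho u(t)\rangle+\Gamma_t(v(t-\rho))+\Gamma_t(u(t+\rho))\\
+\sum_j\dot W_j(t)\big(h_j(t-\rho)-2h_j(t)+\Delta^2_\rho\psi_j(t)\big).
\end{multline*}
Integrate over $(-\infty,t')$ and let $t'\to\infty$. The first term contributes $\frac12\|w(t')\|^2\ge0$ and is dropped. Since $\dot w\in L^2(\R;\HH)$, the function $Q$ is $C^1$ with $Q(0)=0$, and the second term contributes $\frac12Q'(\rho)$. By \eqref{eq:four},
\[
\tfrac12Q'(\rho)\le2A(\rho)+B(\rho)+\widetilde B(\rho)+3M+P(\rho),
\]
which proves \eqref{eq:Q}.

The $\Psi_j$ are finite and continuous, so the subdifferential sum rule holds. For almost every $t$ we may therefore write $\xi(t)=\zeta_0+\sum_j\pi_j\zeta_j$, with $\zeta_0\in\partial\Phi_0(u(t))$ and $\zeta_j\in\partial\Psi_j(u(t))$. Then $\|\zeta_j\|\le L$ and
\[
0\le\Psi_j(x)-\Psi_j(u(t))-\langle\zeta_j,x-u(t)\rangle\le\pi_j^{-1}\Gamma_t(x).
\]
It follows that
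\begin{align*}
|\Delta_\tau h_j(t)|&\le L\|\Delta_\tau w(t)\|+\pi_j^{-1}\big(\Gamma_t(v(t+\tau))+\Gamma_t(u(t+\tau))+D(t)\big),\\
|\Delta^2_\tau\psi_j(t)|&\le L\|\Delta^2_\tau u(t)\|+\pi_j^{-1}\big(\Gamma_t(u(t+\tau))+\Gamma_t(u(t-\tau))\big).
\end{align*}
The left sides vanish for $t<-1$. Integrating over $(-1,T+2)$ and using \eqref{eq:four} gives the second bounds in \eqref{eq:G} and \eqref{eq:psi}. The bounds by $C\tau$ follow from bounded variation.

For \eqref{eq:P}, apply \eqref{eq:n1} and \eqref{eq:n2} to $g=\Delta^2_\tau\psi_j$. Here $\|\Delta^2_\sigma g\|_1\le4\|\Delta^2_\sigma\psi_j\|_1$ for $\sigma\le1$, because $\Delta^2_\sigma\psi_j$ vanishes after $T+2$. For \eqref{eq:M}, apply \eqref{eq:n2} and \eqref{eq:n3} to $g=h_j(\cdot-\rho)$, using $\|\Delta^2_\sigma g\|_1\le2G(\sigma)$ and $\|g\|_\infty\le L\sqrt{2M}$.
\end{proof}

\subsection{Uniformity in the initial datum}\label{sec:free}

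\begin{lemma}\label{lem:free}
If $f=0$ on $(0,T)$, then for $\rho\in(0,1]$,
\[
F(\rho)\le C\big(\rho^2+(\rho Q(\rho))^{1/2}\big),\qquad P(\rho)\le C\Omega\rho .
\]
\end{lemma}

\begin{proof}
On $[0,T_1]$ we have $\xi=-\dot u=\partial\Phi(u)^\circ$, and $q:=\|\xi\|^2$ is nonincreasing and at most $(R+L)^2$. For $0\le s<t\le T_1$, convexity gives
\[
\int_s^tq=\Phi(u(s))-\Phi(u(t))\le\int_s^t\langle\xi(s),\xi(r)\rangle\,dr .
\]
Consequently $\int_s^t\|\xi(r)-\xi(s)\|^2dr\le(t-s)(q(s)-q(t))$. Take $t=s+\rho$ and integrate in $s$. Adding the two boundary strips of length $\rho$, on which $\xi$ is bounded, we obtain
\[
\int_0^\rho\|\Delta_\sigma\xi\|_2^2\,d\sigma\le C\rho^2 .
\]
Average the inequality $\|\Delta_\rho\xi\|_2\le\|\Delta_\sigma\xi\|_2+\|\Delta_{\rho-\sigma}\xi\|_2$ over $\sigma\in(0,\rho)$. Since $\dot u=-\xi\mathbf 1_{[0,T_1]}$, this gives
\begin{equation}\label{eq:half}
\|\Delta_\rho\xi\|_2^2+\|\Delta_\rho\dot u\|_2^2\le C\rho .
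\end{equation}
For $0\le s<t\le T_1$ we also have the identity
\[
\langle\xi(t)-\xi(s),u(t)-u(s)\rangle=\frac12\int_s^t\Big(q(s)-q(t)+\|\xi(t)-\xi(r)\|^2-\|\xi(s)-\xi(r)\|^2\Big)dr .
\]
With $t=s+\rho$, its integral in $s$ is at most $C\rho^2$. The boundary strips contribute at most $C\rho^2$ as well, so $A(\rho)\le C\rho^2$.

Integration by parts gives $\widetilde B(\rho)=\int_\R\langle\Delta_\rho w,\Delta_\rho\dot u\rangle$. By \eqref{eq:half}, $|B(\rho)|+|\widetilde B(\rho)|\le C(\rho Q(\rho))^{1/2}$. Finally, \eqref{eq:half} yields $\|\Delta^2_\rho u\|_1\le\rho\|\Delta_\rho\dot u\|_1\le C\rho^{3/2}$. The bound on $P$ now follows from \eqref{eq:psi} and \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:pathin}]
Put $\tau:=\eta^{2/3}$ and $\lambda:=M^{1/2}+\Omega+\tau$. For $\sigma\le\tau$, let $Q^*(\sigma):=\max_{[0,\sigma]}Q$. By \eqref{eq:Q} and Lemma \ref{lem:free},
\[
Q^*(\sigma)\le C\sigma\lambda^2+C\sigma^{3/2}Q^*(\sigma)^{1/2}.
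\]
Hence $Q(\sigma)\le C\sigma\lambda^2$ and $F(\sigma)\le C\lambda^2$. Since $\min\{\sigma,\lambda^2\}\le\lambda\sigma^{1/2}$, \eqref{eq:G} gives
\[
G(\sigma)\le C\min\{\sigma,\lambda\sigma^{1/2}\},\qquad 0<\sigma\le\tau .
\]
In the sum in \eqref{eq:M}, at most $C\log(1/\eta)$ terms have $\sigma_k\ge\tau^2$, and each is at most $C\lambda$. The other terms add up to at most $C\tau\le C\lambda$. Also $\eta G(\tau)/\tau\le C\eta^{2/3}\lambda$. Thus
\[
M\le C\lambda\,\Xi,\qquad \Xi:=\Omega\log\frac1\eta+\eta^{2/3}+\eta N(\eta).
\]
As $\Omega+\tau\le C\Xi$, we get $\lambda^2\le C\lambda\Xi+C\Xi^2$. Therefore $\|w\|_\infty\le\sqrt2\,\lambda\le C\Xi$, with $C$ independent of $u_0$.
\end{proof}

\subsection{Uniformity in the control}\label{sec:forced}

With a control, \eqref{eq:half} is no longer available. The Cauchy--Schwarz inequality only gives $F(\rho)\le C\rho$. However, $F(\rho)/\rho$ cannot be of order one at many scales.

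\begin{lemma}\label{lem:forced}
We have $\int_0^1F(\rho)\rho^{-2}\,d\rho\le C$, and $P(\rho)\le C\Omega\rho^{1/2}$ for $\rho\in(0,1]$.
\end{lemma}

\begin{proof}
The second assertion follows from \eqref{eq:psi} and \eqref{eq:P}. For the first, let $a$ and $\dot z$ belong to $L^2(\R;\HH)$. By Plancherel's theorem, with the unitary Fourier transform,
\[
\Big|\int_\R\langle\Delta_\rho a,\Delta_\rho z\rangle\Big|\le\int_\R\frac{4\sin^2(\omega\rho/2)}{|\omega|}\,\|\widehat a(\omega)\|\,\|\widehat{\dot z}(\omega)\|\,d\omega .
\]
Since $\int_0^\infty4\sin^2(\omega\rho/2)\rho^{-2}d\rho=\pi|\omega|$, we obtain
\begin{equation}\label{eq:planch}
\int_0^\infty\Big|\int_\R\langle\Delta_\rho a,\Delta_\rho z\rangle\Big|\frac{d\rho}{\rho^2}\le\pi\|a\|_2\|\dot z\|_2 .
\end{equation}
By Lemma \ref{lem:energy}, this applies to $\widetilde B(\rho)=-\int_\R\langle\Delta_\rho\dot w,\Delta_\rho u\rangle$. For $A$ and $B$, write $\xi=a+a'$, where $a'$ is continuous, affine on $[0,T_1]$, and equal to $\xi_-$ before $0$ and to $\xi_+$ after $T_1$. Then $\|a\|_2\le C$, so \eqref{eq:planch} applies with $z=u$ and $z=w$. The contribution of $a'$ is at most $C\rho^2$, because $\|\Delta_\rho a'\|_2$, $\|\Delta_\rho u\|_2$ and $\|\Delta_\rho w\|_2$ are at most $C\rho$.
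\end{proof}

\begin{proof}[Proof of \eqref{eq:pathco}]
Put $\ell:=\log(1/\eta)$. By Lemma \ref{lem:forced} and Fubini's theorem,
\[
\int_0^1\Big(\frac{F(\tau)}\tau+\frac1{\tau^2}\int_0^\tau F\Big)\frac{d\tau}\tau\le C .
\]
Choose $\tau\in[\eta^{3/4},\eta^{2/3}]$ at which the expression in parentheses is at most $C/\ell$. Set
\[
\mu:=\frac1\ell+\frac M\tau+\frac\Omega{\tau^{1/2}} .
\]
Then \eqref{eq:Q} gives $Q(\tau)\le C\tau^2\mu$, and \eqref{eq:G} gives
\[
G(\tau)/\tau\le C\min\{1,\mu^{1/2}+\mu\}\le C\mu^{1/2}.
\]
Insert this in \eqref{eq:M}, and use $G(\sigma_k)\le C\sigma_k$ in the sum:
\[
M\le C\Big(\Omega\tau^{1/2}+\frac\eta{\ell^{1/2}}+\frac\eta{\tau^{1/2}}\big(M+\Omega\tau^{1/2}\big)^{1/2}+\eta N(\eta)M^{1/2}\Big).
\]
Young's inequality yields
\[
M\le C\Big(\Omega\tau^{1/2}+\frac\eta{\ell^{1/2}}+\frac{\eta^2}\tau+\eta^2N(\eta)^2\Big).
\]
Finally, $\tau^{1/2}\le\eta^{1/3}$ and $\eta^2/\tau\le\eta^{5/4}\le C\eta\ell^{-1/2}$. The resulting bound is independent of $u_0$ and $f$.
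\end{proof}

\subsection{Random batches}\label{sec:random}

\begin{lemma}\label{lem:walk}
We have $\E\Omega^2\le C\eps\ell_\eps$. If $\eta\ge4\eps$, then $\E N(\eta)^2\le C(1+\eps/\eta^2)^2$.
\end{lemma}

\begin{proof}
For grid times $t_k<t_l\le T$, Hoeffding's inequality gives
\[
\mathbb P\big(|W_j(t_l)-W_j(t_k)|\ge x\,(t_l-t_k)^{1/2}\big)\le2e^{-2x^2/\eps}.
\]
Since $|\dot W_j|\le1$, allowing arbitrary times increases the H\"older constant by at most $2\eps^{1/2}$. A union bound proves the first claim.

For the second, start a new interval at the first grid time at which some $W_j$ has moved by at least $\eta/4$ since the previous start. The oscillation on each interval is at most $2(\eta/4+\eps)\le\eta$. The lengths are independent and identically distributed if the walk is continued past $T$. By Kolmogorov's inequality, an interval has at most $\nu$ steps with probability at most $16\nu\eps^2/\eta^2$. So its length exceeds $\eta^2/(32\eps)$ with probability at least $1/2$. Hence $N(\eta)$ is stochastically dominated by a sum of $\lceil32T\eps/\eta^2\rceil$ independent geometric variables of parameter $1/2$.
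\end{proof}

The finite-dimensional bound needs a tail estimate for prescribed data.

\begin{lemma}\label{lem:fixed}
For deterministic $u_0\in\mathcal A_R$ and $f$ with $\|f\|_{L^2}\le R$,
\[
\mathbb P\big(e_\eps(u_0,f)^2\ge C\eps(1+x)\big)\le e^{-x},\qquad x\ge0 .
\]
\end{lemma}

\begin{proof}
For $t_k\le T$ define the martingale
\[
X_k:=C_0\eps-\sum_{i\le k}\sum_jh_j(t_{i-1})\big(W_j(t_i)-W_j(t_{i-1})\big).
\]
The $h_j$ have variation at most $C$. So for $C_0$ large, \eqref{eq:basic} gives $\frac12\|w(t)\|^2\le X_k$ on $[t_k,t_{k+1}]\cap[0,T]$. In particular $|X_{k+1}-X_k|\le2L\eps\sqrt{2X_k}$. Stop the martingale when it first reaches a level $z\ge2C_0\eps$. Azuma's inequality then gives $\mathbb P(\max_kX_k\ge z)\le\exp(-z/(64L^2T\eps))$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:in} and \ref{thm:co}]
All errors are at most $C$ by Lemma \ref{lem:energy}, so we may assume that $\eps$ is small. Take $\eta=\eps^{3/5}$ in \eqref{eq:pathin} and $\eta=\eps^{2/3}\ell_\eps^{1/6}$ in \eqref{eq:pathco}. Lemma \ref{lem:walk} gives
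\[
\E(\Ein)^2\le C\big(\eps^{4/5}+\eps\ell_\eps^3\big),\qquad
\E(\Eco)^2\le C\big(\eps^{2/3}\ell_\eps^{-1/3}+\eps^{13/18}\ell_\eps\big).
\]
In each case the first term dominates. If $\dim\HH=d$, the set $\{u_0\in\mathcal A_R:\|u_0\|\le R\}$ contains an $\eps$-net with at most $(1+2R/\eps)^d$ points. The map $e_\eps(\cdot,0)$ is $2$-Lipschitz. Lemma \ref{lem:fixed} and a union bound give the estimate $Cd\eps\ell_\eps$.
\end{proof}

\section{Sharpness of the rates}\label{sec:lower}

We work in the setting \eqref{eq:model}. Put $S:=W_1-W_2$, so that $\dot S=\pm1$. The $\frac12$-H\"older constant of $S$ is $\Omega_S:=2\Omega$. By Lemma \ref{lem:walk}, with probability tending to one,
\begin{equation}\label{eq:good}
\Omega_S\le\eps^{1/2}\ell_\eps .
\end{equation}
All initial data and controls below have zero $y$-component. Since $\Phi=\phi$ is even in $y$, uniqueness shows that the $y$-component of $u$ vanishes identically. It therefore suffices to make the $y$-component of $v_\eps$ large.

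\subsection{Steering the noise}

Let $e_1:=(1,0)$, $\tg(\theta):=(\sin\theta,\cos\theta)$ and $\nn(\theta):=(\cos\theta,-\sin\theta)$. The potential $b|\langle\nn(\theta),y\rangle|$ keeps $y$ near the line $\R\tg(\theta)$. Along this line the noise acts with the factor $\sin\theta$. By tilting the line back and forth, we can make its increments add up.

\begin{lemma}\label{lem:rotor}
Let $b,\delta>0$, $\gamma\in(0,1]$ and $\omega\ge2$ satisfy $\omega(\delta+\Omega_S)\le b/4$. On an interval $[s_0,s_1]\subset[0,1]$, let $\beta$ be $\omega$-Lipschitz, and let $y$ be absolutely continuous with $|y|\le\delta$. Suppose that almost everywhere
\[
-\dot y-\dot Se_1\in\conv\big\{b\,\sigma\,\nn(\theta):\ |\theta-\beta(t)|\le\gamma,\ \sigma\in\{-1,1\},\ \sigma\langle\nn(\theta),y\rangle\ge0\big\}.
\]
Then for $t\in[s_0,s_1]$,
\[
\Big|y(t)+\tg(\beta(t))\int_{s_0}^t\sin\beta\,dS\Big|\le2b\gamma+2\omega\Big(|y(s_0)|+\frac{\Omega_S^2}b\Big).
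\]
\end{lemma}

\begin{proof}
Put $p:=\langle\tg(\beta),y\rangle$ and $z:=\langle\nn(\beta),y\rangle$. Where $z>\gamma\delta$, every admissible sign $\sigma$ equals $1$. Since $\cos\gamma\ge1/2$, at such times
\[
\dot z\le\omega\delta-\frac b2-\dot S\cos\beta .
\]
Integration by parts gives $|\int_s^t\cos\beta\,dS|\le\Omega_S\sqrt{t-s}+\omega\Omega_S(t-s)$. So if $z>\gamma\delta$ on $(s,t)$, then
\[
z(t)-z(s)\le\Omega_S\sqrt{t-s}-\frac b4(t-s)\le\frac{\Omega_S^2}b .
\]
The same argument applies to $-z$. Hence $|z|\le z_0:=|y(s_0)|+\gamma\delta+\Omega_S^2/b$.

For admissible $\theta$ we have $|\langle\nn(\theta),\tg(\beta)\rangle|\le\gamma$. Therefore $|\dot p+\dot S\sin\beta|\le b\gamma+\omega z_0$. The quantity to be estimated is thus at most $b\gamma+(\omega+2)z_0$. To conclude, use $\omega\ge2$ and $\omega\delta\le b/4$.
\end{proof}

Let $\mathcal P_n$ be the set of the $3^n$ functions $\vartheta:\R\to[-\frac12,\frac12]$ that vanish outside $[0,1]$ and satisfy
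\[
\vartheta(t)=\sigma_i\dist(nt,\mathbb Z)\quad\text{on }\Big[\frac{i-1}n,\frac in\Big],\qquad\sigma_i\in\{-1,0,1\},\quad1\le i\le n .
\]
They are $n$-Lipschitz.

\begin{lemma}\label{lem:program}
There is an absolute constant $c_0>0$ such that the following holds if $n\eps\le1/8$ and $0<\delta\le c_0\sqrt{n\eps}$. With probability at least $1-103\eps/\delta^2$, there is $\vartheta\in\mathcal P_n$ for which $I(t):=-\int_0^t\sin\vartheta\,dS$ satisfies
\[
\max_{[0,1]}|I|\le\tfrac35\delta,\qquad I(1)\ge\tfrac12\delta .
\]
\end{lemma}

\begin{proof}
Let $Z_i$ be the integral of $\sin(\dist(nt,\mathbb Z))\,dS(t)$ over the $i$-th block. It is a weighted sum of independent signs, with variance at most $\eps/n$. The middle half of the block contains at least $1/(4n\eps)$ whole steps, so the variance is at least $\sin^2(1/4)\,\eps/(4n)$. By Khintchine's inequality, $\E\sum_i|Z_i|\ge2c_0\sqrt{n\eps}$ for an absolute $c_0>0$.

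Nonadjacent $Z_i$ are independent, so $\sum_i|Z_i|$ has variance at most $3\eps$. Hence $\sum_i|Z_i|\ge\delta$ outside an event of probability at most $3\eps/\delta^2$. By Kolmogorov's inequality and a union bound, outside an event of probability at most $100\eps/\delta^2$, every partial integral from the start of a block to a point in it is at most $\delta/10$ in absolute value. Choose $\sigma_i=-\sgn Z_i$ until $\sum_{k\le i}|Z_k|$ first reaches $\delta/2$, and $\sigma_i=0$ afterwards.
\end{proof}

\subsection{Initial data}\label{sec:lowin}

Here one coordinate serves as a clock, and the direction of the initial datum selects $\vartheta$.

\begin{proof}[Proof of Theorem \ref{thm:lowin}]
For $\vartheta\in\mathcal P_n$ and $b\in(0,1]$, put $\Theta(r):=\vartheta(-\log r)$, which is $4n$-Lipschitz on $[\frac14,2]$. Define on $\R\times\R^2$
\[
\phi_{\vartheta,b}(x,y):=\max_{1/4\le r\le2}\Big\{rx-\frac{r^2}2+b\,|\langle\nn(\Theta(r)),y\rangle|\Big\}.
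\]
This function is convex, $3$-Lipschitz and even in $y$. It is a maximum of affine functions over a compact index set, so its subdifferential is the convex hull of the active gradients.

\smallbreak
\emph{Step 1: one clock.} Let $n=n(\eps)\to\infty$ with $n\le\eps^{-1/5}$. Put $c_1:=\min\{c_0,2^{-12}\}$ and $\delta:=c_1\sqrt{n\eps}$. Let $b$ be an integer power of two in $[64c_1\eps^{1/5},128c_1\eps^{1/5}]$. With probability tending to one, \eqref{eq:good} holds and Lemma \ref{lem:program} provides a function $\vartheta$. Let $(x,y)$ be the mini-batch flow of $\phi_{\vartheta,b}\pm y_1$ starting from $(1,0)$. Let $[0,s_1]$ be the largest subinterval of $[0,1]$ on which $x\in[\frac14,2]$ and $|y|\le\delta$.

On this interval, comparison with $r=x$ shows that every maximizer $r$ satisfies $\frac12(r-x)^2\le4nb\delta|r-x|$. Thus $|r-x|\le8nb\delta$. It follows that
\[
|\dot x|\le2,\qquad|\dot x+x|\le8nb\delta,\qquad|x(t)-e^{-t}|\le8nb\delta=o(1).
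\]
Put $\beta:=\Theta(x)$, $\omega:=8n$ and $\gamma:=32n^2b\delta=O(\eps^{1/5})$. Then $|\beta-\vartheta|\le\gamma$. For small $\eps$ the hypotheses of Lemma \ref{lem:rotor} hold, since $\omega\delta\le b/8$ and $\omega\Omega_S=o(b)$. Its error terms are
\[
2b\gamma=64n^2b^2\delta\le2^{20}c_1^2\delta\le\frac\delta{16},\qquad\frac{2\omega\Omega_S^2}b=O(\eps^{1/5}\ell_\eps^2)\,\delta .
\]

The function $g:=\sin\beta-\sin\vartheta$ is $9n$-Lipschitz and bounded by $\gamma$. Split $[0,t]$ into at most $2n/\gamma$ intervals of length at most $\gamma/n$, and integrate by parts on each. This gives
\[
\Big|\int_0^tg\,dS\Big|\le11\,\Omega_S\sqrt{n\gamma}=O(\eps^{1/10}\ell_\eps)\,\delta .
\]
So for small $\eps$ we have $|y-I\,\tg(\beta)|\le\delta/8$ on $[0,s_1]$. In particular $|y|<\delta$ and $x\in(\frac14,2)$ there. Hence $s_1=1$, and $|y(1)|\ge3\delta/8$.

\smallbreak
\emph{Step 2: all clocks in one potential.} Consider a family of pairs $\alpha=(\vartheta,b)$ and unit vectors $a_\alpha\in\mathcal X$ with $\langle a_\alpha,a_{\alpha'}\rangle\le1-\eps^{2/5}$ for $\alpha\ne\alpha'$. Set
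\[
\phi(x,y):=\sup_\alpha\phi_\alpha(\langle a_\alpha,x\rangle,y).
\]
Let $\rho\in[\frac14,2]$, $|y|\le\delta$ and $\alpha'\ne\alpha$. Since $\delta\le c_1\eps^{2/5}$,
\[
\phi_{\alpha'}(\rho\langle a_{\alpha'},a_\alpha\rangle,y)\le\frac{\rho^2}2-\frac{\eps^{2/5}}{16}+\delta\le\frac{\rho^2}2\le\phi_\alpha(\rho,y).
\]
So along the curve $(x(t)a_\alpha,y(t))$ from Step 1, the supremum is attained at $\alpha$. Subgradients of that term are then subgradients of $\phi$. By uniqueness, this curve is the mini-batch flow of $\phi\pm y_1$ from $(a_\alpha,0)$.

For (i), use all $\vartheta\in\bigcup_n\mathcal P_n$ and all $b\in\{2^{-k}:k\ge0\}$, with orthonormal vectors $a_\alpha$. Then $\phi$ does not depend on $\eps$, and we take $n=\lfloor\eps^{-1/5}\rfloor$.

For (ii), we have $\mathcal X=\R^{d-2}$. By a volume argument, the unit ball of $\R^{d-3}$ contains at least $\eps^{-(d-3)/6}$ points at mutual distance at least $\eps^{1/6}$. Lift them to a hemisphere in $\R^{d-2}$. For small $\eps$ they have the required inner products. Take $n=\lfloor\min\{d\ell_\eps/30,\eps^{-1/5}\}\rfloor$. Then $3^n\le\eps^{-(d-3)/6}$, so there is one vector for each $\vartheta\in\mathcal P_n$, with $b$ as in Step 1. All estimates are uniform in $d$.
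\end{proof}

\subsection{Controls}\label{sec:lowco}

A control can drive a clock with many hands, which determines the angle far more precisely. Let $n\ge2$, $q\ge2$ and $K\ge1$ be integers with $q^K\ge160n$, and let $\kappa\in(0,1]$. Put
\begin{equation}\label{eq:bd}
b:=\frac\kappa{\sqrt{3qK}},\qquad\delta:=\frac b{8n}.
\end{equation}
In $\mathbb C^K=\R^{2K}$, consider the curves
\[
a(\theta):=\frac\kappa{\sqrt K}\big(e^{iq^k\theta}\big)_{k=0}^{K-1},\qquad
X(\theta):=\frac\kappa{n\sqrt K}\big(q^{-k}e^{iq^k\theta}\big)_{k=0}^{K-1},
\]
which satisfy $|a|=\kappa$ and $|X'|=\kappa/n$. Define
\begin{equation}\label{eq:gear}
\phi(x,y):=\max_{|\theta|\le1/2}\big\{\langle a(\theta),x\rangle+b\,|\langle\nn(\theta),y\rangle|\big\}.
\end{equation}

\begin{lemma}\label{lem:gear}
If $|\beta|\le1/2$, $x=X(\beta)$ and $|y|\le\delta$, then every maximizer in \eqref{eq:gear} satisfies $|\theta-\beta|\le q^{-K}$.
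\end{lemma}

\begin{proof}
Let $\Delta:=|\theta-\beta|\in(q^{-K},1]$. Choose $k\in\{0,\dots,K-1\}$ with $1/q\le q^k\Delta\le1$. Since $1-\cos z\ge z^2/3$ on $[0,1]$,
\[
\langle a(\beta)-a(\theta),X(\beta)\rangle=\frac{\kappa^2}{nK}\sum_{l=0}^{K-1}\frac{1-\cos(q^l\Delta)}{q^l}
\ge\frac{\kappa^2q^k\Delta^2}{3nK}\ge\frac{\kappa^2\Delta}{3qnK}=8b\delta\Delta .
\]
The second term in \eqref{eq:gear} changes by at most $b\delta\Delta$ between $\beta$ and $\theta$. So $\theta$ is not a maximizer.
\end{proof}

\begin{proposition}\label{prop:gear}
Let the parameters depend on $\eps$ in such a way that $n\eps\le1/8$, $\delta\le c_0\sqrt{n\eps}$ and $\eps^{1/2}\ell_\eps=o(\delta)$. With probability tending to one, there is a control with values in $\mathbb C^K\times\{0\}$ and $\|f\|_{L^\infty}\le2\kappa$ for which the mini-batch flow from $(X(0),0)$ satisfies $y_2(1)\ge3\delta/8$.
\end{proposition}

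\begin{proof}
Assume \eqref{eq:good}, take $\vartheta$ from Lemma \ref{lem:program}, and prescribe $x(t):=X(\vartheta(t))$. Consider the inclusion
\[
(\dot Z,\dot Y)\in-\partial\phi\big(x(t),Y-S(t)e_1\big),\qquad(Z,Y)(0)=0 .
\]
Its right side is bounded and upper semicontinuous, with nonempty compact convex values in a finite-dimensional space. It therefore has an absolutely continuous solution on $[0,1]$ \cite[Section 2.1]{AC}. Put $y:=Y-Se_1$ and $f:=(\dot x-\dot Z,0)$. Then $\|f\|_{L^\infty}\le2\kappa$, and $(x,y)$ solves \eqref{eq:v} with this control.

As long as $|y|\le\delta$, Lemma \ref{lem:gear} allows us to apply Lemma \ref{lem:rotor} with $\beta=\vartheta$, $\omega=n$ and $\gamma=q^{-K}$. Indeed, $n(\delta+\Omega_S)\le2n\delta=b/4$ for small $\eps$. We obtain
\[
|y-I\,\tg(\vartheta)|\le16n\delta q^{-K}+\frac{\Omega_S^2}{4\delta}\le\frac\delta{10}+o(\delta)\le\frac\delta8 .
\]
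Hence $|y|$ never reaches $\delta$. Since $\vartheta(1)=0$, we conclude that $y_2(1)\ge I(1)-\delta/8\ge3\delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowco}]
Take $\kappa=1$. In each part, $q$ and $K$ are functions of $n$, and $n$ is the least integer $n\ge2$ for which \eqref{eq:bd} gives $\delta\le c_0\sqrt{n\eps}$.

For (ii), fix $K$ and take $q=\lceil(160n)^{1/K}\rceil$. Then $\delta\asymp n^{-1-1/(2K)}$ and $n^{3+1/K}\asymp1/\eps$, with constants depending on $K$. Thus $\delta\asymp\eps^{(2K+1)/(6K+2)}$, and Proposition \ref{prop:gear} applies.

For (i), take $q=2$ and $K_n=\lceil\log_2(160n)\rceil$. Then
\[
\delta\asymp\frac1{n\sqrt{\log n}},\qquad n^3\log n\asymp\frac1\eps,\qquad\text{so that}\qquad\delta\asymp\eps^{1/3}\ell_\eps^{-1/6}.
\]
It remains to make $\phi$ and $u_0$ independent of $\eps$. Denote \eqref{eq:gear} by $\phi_n$. On $\mathcal X:=\bigoplus_{n\ge2}(\R\times\mathbb C^{K_n})$, with coordinates $(r_n,x_n)$, define
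\[
\phi(x,y):=\sup_{n\ge2}\{r_n+\phi_n(x_n,y)\}.
\]
This function is convex, $\sqrt3$-Lipschitz and even in $y$.

Given $\eps$, choose $n$ and $\vartheta$ as before. Put $s_0:=\delta^2$ and $\chi(t):=\min\{1,t/s_0\}$. Prescribe $(r_n,x_n)=\chi(t)\,(\delta,X(\vartheta(t)))$, with all other components zero. Construct $y$ and $f$ as in Proposition \ref{prop:gear}, for the single term $r_n+\phi_n$. Since $|X|\le23\delta$, we have $\|\dot x\|_{L^2}\le25$. Hence $\|f\|_{L^2}\le25+\sqrt2\le30$.

On $[0,s_0]$ we have $|y(t)|\le2t\le r_n(t)$. From time $s_0$ on, apply Lemma \ref{lem:rotor} as before. The additional errors are $2n|y(s_0)|\le b\delta/2$ and $|I(s_0)|\le\delta^2$. Both are $o(\delta)$, because $b\to0$. So again $|y|\le\delta=r_n$ on $[s_0,1]$, and $y_2(1)\ge3\delta/8$.

Along this curve the $n$-th term of the supremum is at least $r_n\ge|y|$, and every other term is at most $|y|$. The $n$-th term is thus always active, and the curve solves \eqref{eq:v} for $\phi$ with $u_0=0$.
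\end{proof}

\section{Applications to optimal control and optimization}\label{sec:app}

\subsection{Optimal control of semiflows}

Fix $u_0\in\mathcal A_R$ and a nonempty set $\mathcal U$ of controls with $\|f\|_{L^2}\le R$. Let $\mathcal C:C([0,T];\HH)\to\R$ be $\Lambda$-Lipschitz, and let $\mathcal R:\mathcal U\to\R$ be bounded below. With $u$ and $v_\eps$ the solutions of \eqref{eq:u} and \eqref{eq:v}, define
\[
J(f):=\mathcal C(u)+\mathcal R(f),\qquad J_\eps(f):=\mathcal C(v_\eps)+\mathcal R(f),\qquad V:=\inf_{\mathcal U}J,\qquad V_\eps:=\inf_{\mathcal U}J_\eps .
\]
Neither problem is assumed to be convex or to have a minimizer.

\begin{theorem}\label{thm:oc}
Let $\nu\ge0$, and let $f_\eps\in\mathcal U$ be any function of the batches used on $[0,T]$ such that $J_\eps(f_\eps)\le V_\eps+\nu$. Then
\[
\E|V_\eps-V|^2\le C\Lambda^2\eps^{2/3}\ell_\eps^{-1/3},\qquad
\E\big(J(f_\eps)-V\big)\le\nu+C\Lambda\,\eps^{1/3}\ell_\eps^{-1/6}.
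\]
The first rate is optimal. There is a problem, independent of $\eps$, with a linear terminal cost and a closed convex set $\mathcal U$, for which $V-V_\eps\ge c\,\eps^{1/3}\ell_\eps^{-1/6}$ with probability tending to one.
\end{theorem}

\begin{proof}
On $\mathcal U$ we have $|J_\eps-J|\le\Lambda\Eco$. Hence $|V_\eps-V|\le\Lambda\Eco$ and $J(f_\eps)-V\le\nu+2\Lambda\Eco$. Now apply Theorem \ref{thm:co}.

For optimality, use the system of Theorem \ref{thm:lowco}(i), with $\mathcal C=-y_2(1)$ and $\mathcal R=0$. Let $\mathcal U$ be the closed ball of radius $30$ in $L^2(0,1;\mathcal X\times\{0\})$. Then $V=0$, while the proof of that theorem gives $V_\eps\le-3\delta/8$.
\end{proof}

A quadratic control cost does not restore the linear-quadratic estimate $\E\|f_\eps-f^*\|_{L^2}^2\le C\eps$ for the optimal controls, if $C$ is to depend on the potentials only through their Lipschitz constant.

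\begin{proposition}
Consider \eqref{eq:model} on $\R^4$, with the cost $\frac12\|f\|_{L^2}^2-y_2(1)$ on $L^2(0,1;\R^2\times\{0\})$. There are an absolute $c>0$, and deterministic $\phi$ and $u_0$ depending on $\eps$, with the following property. The unique minimizer of $J$ is $f^*=0$, but with probability tending to one every minimizer of $J_\eps$ satisfies $\|f_\eps\|_{L^2}\ge c\,\eps^{3/7}$.
\end{proposition}

\begin{proof}
In \eqref{eq:bd}, take $K=1$ and $q=160n$, and choose $\kappa$ so that $\kappa^2=\delta/16$. Then $\delta\asymp n^{-3}$. The least $n\ge2$ with $\delta\le c_0\sqrt{n\eps}$ gives $\delta\asymp\eps^{3/7}$. Use \eqref{eq:gear} and $u_0=(X(0),0)$, so that $J(f)=\frac12\|f\|_{L^2}^2$.

By Proposition \ref{prop:gear}, with probability tending to one, $\inf J_\eps\le2\kappa^2-3\delta/8=-\delta/4$. Every minimizer then has $y_2(1)\ge\delta/4$. For $f=0$, Lemma \ref{lem:fixed} gives $|y(1)|\le\delta/8$ with probability tending to one. The state is $1$-Lipschitz with respect to the $L^1$ norm of the control. Hence $\|f_\eps\|_{L^2}\ge\|f_\eps\|_{L^1}\ge\delta/8$.
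\end{proof}

\subsection{Reshuffling}

The loss in Theorem \ref{thm:lowco} is caused by sampling with replacement. The classical integration by parts argument shows that balanced sampling avoids it.

\begin{proposition}
Suppose that the steps are grouped into consecutive epochs of $n_0$ steps, and that each epoch uses batch $j$ exactly $\pi_jn_0$ times, in any order. Then $\Eco\le C(n_0\eps)^{1/2}$.
\end{proposition}

\begin{proof}
We have $|W_j|\le n_0\eps$, and $h_j$ has variation at most $C$. Integrate by parts in \eqref{eq:basic}.
\end{proof}

Thus, for fixed $n_0$, reshuffling has a strictly better worst-case order than independent sampling for the optimal values in Theorem \ref{thm:oc}.

\subsection{Constrained optimization and sparse inversion}

Let $\Phi_0$ be the indicator of a nonempty closed convex set $\mathcal K$, possibly all of $\HH$. Suppose that the convex functions $\Psi_j$ are only Lipschitz on bounded sets. Fix $z\in\mathcal K$ and $\zeta_j\in\partial\Psi_j(z)$. By monotonicity,
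\[
\|v_\eps(t)-z\|\le\|u_0-z\|+\|f\|_{L^1}+T\max_j\|\zeta_j\| ,
\]
and the same holds for $u$. So bounded data produce trajectories in a fixed ball. For $L$ large, the $L$-Lipschitz convex function $x\mapsto\inf_{x'}\{\Psi_j(x')+L\|x-x'\|\}$ agrees with $\Psi_j$ on a neighborhood of that ball. Substituting it for $\Psi_j$ changes neither flow.

Theorems \ref{thm:in}--\ref{thm:path} and the upper bounds in Theorem \ref{thm:oc} therefore hold for initial data in bounded subsets of $\mathcal K$. This covers projected gradient flows with such potentials, and the sparse inversion flow of \cite{DH}, whose batches are multiples of a least squares term and of the $\ell^1$ norm. It does not cover the domain decomposition of the obstacle problem in \cite{DH}, where the batch potentials differ by unbounded quadratic forms.

\begin{thebibliography}{99}

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

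\bibitem{Ba} J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$, \emph{J. Funct. Anal.} 28 (1978), 369--376.

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp, Concentration for random product formulas, \emph{PRX Quantum} 2 (2021), 040305.

\bibitem{DH} A. Dom\'inguez Corella and M. Hern\'andez, Mini-batch descent in semiflows, arXiv:2407.07556.

\bibitem{ES} M. Eisenmann and T. Stillfjord, A randomized operator splitting scheme inspired by stochastic optimization methods, arXiv:2210.05375.

\bibitem{F} V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, \emph{Advances in Neural Information Processing Systems} 29 (2016).

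\bibitem{H} M. Hern\'andez, Random domain decomposition for parabolic PDEs on graphs, arXiv:2508.21557.

\bibitem{JLL} S. Jin, L. Li and J.-G. Liu, Random batch methods (RBM) for interacting particle systems, \emph{J. Comput. Phys.} 400 (2020), 108877.

\bibitem{KM} T. Kato and K. Masuda, Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals, \emph{J. Math. Soc. Japan} 30 (1978), 169--178.

\bibitem{L} R. M. {\L}ochowski, A new theorem on the existence of the Riemann--Stieltjes integral and an improved version of the Lo\'eve--Young inequality, \emph{J. Inequal. Appl.} (2015).

\bibitem{P} N. Pischke, Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature, arXiv:2609.16439.

\bibitem{S} G. Savar\'e, Weak solutions and maximal regularity for abstract evolution inequalities, \emph{Adv. Math. Sci. Appl.} 6 (1996), 377--418.

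\bibitem{T} H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, \emph{Hiroshima Math. J.} 9 (1979), 163--177.

\bibitem{VZ} D. W. M. Veldman and E. Zuazua, A framework for randomized time-splitting in linear-quadratic optimal control, \emph{Numer. Math.} 151 (2022), 495--549.

\bibitem{Y} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.

\end{thebibliography}

\end{document}
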